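\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{natbib}
\usepackage{hyperref}

\title{The Logarithmic Price of Delay in\\ Online Matrix Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}

\newcommand{\sym}{\mathsf{sym}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\Reg}{\mathrm{Regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\def\bD{\mathbf{D}}
\def\bH{\mathbf{H}}
\def\bI{\mathbf{I}}
\def\bJ{\mathbf{J}}
\def\bL{\mathbf{L}}
\def\bM{\mathbf{M}}
\def\bN{\mathbf{N}}
\def\bP{\mathbf{P}}
\def\bQ{\mathbf{Q}}
\def\bW{\mathbf{W}}
\def\bX{\mathbf{X}}
\def\bY{\mathbf{Y}}
\def\bZ{\mathbf{Z}}
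\def\bPi{\mathbf{\Pi}}
\def\be{\mathbf{e}}
\def\bu{\mathbf{u}}
\def\bv{\mathbf{v}}
\def\bx{\mathbf{x}}
\def\bzero{\mathbf{0}}

\begin{document}
\maketitle

\begin{abstract}
In online matrix prediction, the outcome of each query is revealed before
the next query is posed. The motivating applications do not work this way:
a league plays a whole round of games at once, and a recommender serves many
users before any of them responds. General reductions lose a factor of
$\sqrt b$ when $b$ queries are pending, which for a full round of games
erases the benefit of the matrix structure. We show that if pending queries
share no row or column, the factor is only $\sqrt{\log b}$. For any
$(\beta,\tau)$-decomposable class, and under adversarial delays, we give an
efficient algorithm with regret $O(\sqrt{\beta\tau(T+C)\log(2b)})$, where $C$
counts the pairs of simultaneously pending queries that do share a row or
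column. For online max-cut with $C=0$, the minimax regret is
$(\frac12+o(1))\sqrt{nT\log b}$ as $b$ grows, and our algorithm attains it,
leading constant included. For collaborative filtering with bounded trace
norm, the logarithm disappears. When the number of pending queries is
unrestricted, we determine up to constants how the logarithm fades as $\beta$
grows from $1$ to $\sqrt n$. For online gambling we prove that delay raises
the minimax regret, and our bounds are within $\sqrt{\log n}$ of each other.
\end{abstract}

\section{Introduction}

We study a learner who is asked about entries $(i_t,j_t)$ of an $m\times n$
matrix, $m\le n$, and answers each query with a number $\hat y_t\in[-1,1]$.
The answer is scored by a convex loss $\ell_t$, and the learner is compared
with the best matrix in a class $\mW$:
\[
\Reg\ :=\ \sum_{t=1}^T\ell_t(\hat y_t)-\min_{\bW\in\mW}\sum_{t=1}^T\ell_t(W(i_t,j_t)).
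\]
\citet{HKS} introduced $(\beta,\tau)$-decomposability and gave an efficient
algorithm with regret $O(\sqrt{\beta\tau T\log n})$ for every decomposable
class. The logarithm was later removed by means of the log-determinant
regularizer, by \citet{Christiano} for max-cut and by \citet{MHT} in general.

These results assume that $\ell_t$ is known before query $t+1$ arrives. If
instead up to $b$ queries can be pending, one can run $b$ copies of the
algorithm and lose a factor of $\sqrt b$ \citep{WO,JGS}. This loss is
unavoidable in general, and delayed and batched online convex optimization
behave in the same way \citep{QK,QW}. For matrices the loss is severe. In a
league of $n$ teams that plays $n/2$ games at a time, the bound becomes
$\sqrt{n^2T}$, which is the regret of learning each pair separately.

The games of one round, however, involve different teams. It is natural to
ask \emph{what delay costs when the pending queries lie in different rows and
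columns}. Their outcomes may still be perfectly correlated, so the answer is
not obvious. A hint is contained in the analysis of \citet{HKS}, which needs
the square of each loss matrix to be diagonal. The sum of the loss matrices
of disjoint queries also has this property. Although they do not point it
out, their bound therefore extends to synchronized rounds of disjoint
queries. This leaves open whether the logarithm is now necessary, how the
regret depends on $b$, and what happens when delays overlap. To our knowledge
the question has not been considered before.

We give an efficient algorithm for arbitrary delays, with regret
\[
O\Big(\sqrt{\beta\tau\,(T+C)\,\log\big(2+\min\{b,\,n/\beta^2\}\big)}\Big).
\]
Here $C$ is the number of \emph{collisions}: pairs of queries that are pending
together and share a row or column. The consequences for the three problems
of \citet{HKS}, stated for $C=0$, are as follows.

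\begin{enumerate}
\item \textbf{Online max-cut}: The minimax regret is
  $(\frac12+o(1))\sqrt{nT\log b}$ for large $b$, and it is attained in
  polynomial time. General reductions give $O(\sqrt{bnT})$. So the
  $O(\sqrt{nT})$ bound of \citet{Christiano} depends on sequential play. With
  full rounds, the older rate $\sqrt{nT\log n}$ is the correct one.

\item \textbf{Online collaborative filtering}: For matrices with bounded
  entries and trace norm $\tau$, the regret is $O(\sqrt{\tau\sqrt n\,T})$
  however long the delays are. This is the minimax rate without delays.

\item \textbf{Online gambling}: Against the best ranking of $n$ teams, the
  regret is $O(\sqrt{nT\log^2(n)\log b})$, and no algorithm does better than
  $\Omega(\sqrt{nT\log(n)\log b})$. We do not close this gap.
\end{enumerate}

The algorithm has two ingredients. The first is a version of Follow the
Regularized Leader in which each pending query adds a \emph{concave} term to
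the objective. The second is a regularizer curved enough to keep the objective
convex: the Bose--Einstein entropy of a matrix. This classical function
behaves like the von Neumann entropy on small eigenvalues and like the
log-determinant on large ones. A different family of regularizers between
these two was used by \citet{ALO}.

Updates on disjoint rows and columns have long been used to parallelize
stochastic matrix factorization \citep{Gemulla}. It is also known that
coordinate-wise methods tolerate delay when gradients are sparse
\citep{DJM,MS}. In those algorithms, disjoint updates change disjoint
variables. In semidefinite methods a single outcome can move every entry, so
the interaction between disjoint queries has to be bounded.

Finally, we show that the general bound is tight for every $\beta$ when the
number of pending queries is unrestricted. We also show that counting
hypotheses cannot replace decomposability here. A class of block matrices
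with $2^{O(n\log n)}$ members, like the class of rankings, has regret
$\Omega(n^{3/4}\sqrt T)$ under simultaneous play. None of our lower bounds
makes a computational assumption.

\section{Problem statements and main results}\label{sec:main}

Logarithms are natural. For an $m\times n$ matrix $\bW$ let
$\sym(\bW)=\left[\begin{smallmatrix}\bzero&\bW\\ \bW^\top&\bzero\end{smallmatrix}\right]$.

\begin{Def}[\citealp{HKS}]
A matrix $\bW$ is $(\beta,\tau)$-decomposable if $\sym(\bW)=\bP-\bN$ for some
$\bP,\bN\succeq\bzero$ whose diagonal entries are at most $\beta$ and whose
traces sum to at most $\tau$. A class is $(\beta,\tau)$-decomposable if all
its members are.\footnote{For symmetric $\bW$, \citet{HKS} decompose $\bW$
itself. If $\bW=\bP-\bN$, then the two matrices
$\frac12\left[\begin{smallmatrix}\bP+\bN&\pm\bW\\ \pm\bW&\bP+\bN\end{smallmatrix}\right]$
decompose the block form with parameters $(\beta,2\tau)$. So our results
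cover their convention too.}
\end{Def}

In the following protocol the adversary makes all its choices adaptively, and
does not announce delays in advance.

\begin{center}
\fbox{\begin{minipage}{0.88\linewidth}
\begin{center}\textbf{\texttt{Delayed Matrix Prediction}}\end{center}
\textbf{parameters:} $\beta\ge1$, $\tau>0$, $G>0$\\
\textbf{input:} a $(\beta,\tau)$-decomposable class $\mW\subseteq[-1,1]^{m\times n}$\\
\textbf{until} $T$ queries have been issued and settled, the adversary either
\begin{itemize}
\item \emph{issues} the next query $(i_t,j_t)$: the learner outputs
  $\hat y_t\in[-1,1]$ at once, and query $t$ becomes \emph{pending}; or
\item \emph{settles} a pending query $s$: it reveals a convex $G$-Lipschitz
  function $\ell_s:[-1,1]\to\mathbb R$, and the learner pays $\ell_s(\hat y_s)$.
\end{itemize}
\end{minipage}}
\end{center}

\begin{Def}[Collisions and width]
Two distinct queries \emph{collide} if they are pending at a common moment
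and share a row or a column. We write $C$ for the number of colliding pairs.
The \emph{width} is the largest number of simultaneously pending queries no
two of which collide.
\end{Def}

The width is never more than $m$. If no row or column is ever in more than
$\Delta$ pending queries, then $C\le2(\Delta-1)T$. If the entries are
uniformly random and each is settled $d$ queries later, then
$\E[C]\le2dT/m$. So delays as long as $m$ give only $O(T)$ expected collisions.

\begin{Thm}\label{thm:main}
There is an efficient algorithm for Delayed Matrix Prediction which, given an
upper bound $b$ on the width but neither $T$ nor $C$, guarantees
\[
\Reg\ =\ O\Big(G\sqrt{\beta\tau\,(T+2C)\,\log\big(2+\min\{b,\,n/\beta^2\}\big)}\Big).
\]
\end{Thm}

\begin{Thm}\label{thm:general-LB}
Let $1\le\beta\le\sqrt n$, $\tau=4\beta n$ and $1\le b\le n$. Let $\mW$ consist
of all $(\beta,\tau)$-decomposable matrices in $[-1,1]^{n\times n}$. For all $T$
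sufficiently large in terms of $n$, every algorithm has expected regret
$\Omega\big(G\sqrt{\beta\tau T\log(2+b/\beta^2)}\big)$ on some collision-free
sequence of width at most $b$.
\end{Thm}

The hidden constants are absolute. The two bounds match for every $\beta$
when $b=n$, and they also match whenever $b\ge\beta^3$.

The dependence on $C$ is tight as well. Take a collision-free instance with
$T_0$ queries from any of our lower bounds, and replace each query by $\Delta$
simultaneous copies with the same loss. The width is unchanged and the lower
bound is multiplied by $\Delta$. Since now $T+2C=\Delta^2T_0$, the bound holds
with $T+2C$ in place of $T$.

\subsection{Online max-cut}

A query is a pair of distinct vertices in $[n]$, its outcome is
$y_t\in\{-1,1\}$, and the loss is $\frac12|\hat y_t-y_t|$. The comparison class
consists of the cut matrices $-\bx\bx^\top$ with $\bx\in\{-1,1\}^n$. As pairs
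are unordered, in this problem two pending queries collide when they share a
vertex.

\begin{Thm}\label{thm:cut}
For every $\eps\in(0,1]$ there is an efficient algorithm for online max-cut
which, given $T+2C$ and a bound $b$ on the width, has regret at most
\[
\frac{1+\eps}{2}\sqrt{n\,(T+2C)\log(6b/\eps^2)}.
\]
\end{Thm}

With $\eps=1/\log b$, the leading constant is the best possible:

\begin{Thm}\label{thm:cut-LB}
Suppose $b\le n/2$, $b\to\infty$ and $T/(n\log b)\to\infty$. Every algorithm
for online max-cut has expected regret at least
$(\frac12-o(1))\sqrt{nT\log b}$ on some collision-free sequence of width at
most $b$.
\end{Thm}

\subsection{Collaborative filtering with bounded trace norm}

Here $\mW=\{\bW\in[-1,1]^{m\times n}:\|\bW\|_\star\le\tau\}$. \citet{HKS} show
that this class is $(\sqrt{m+n},2\tau)$-decomposable. Then $n/\beta^2\le1$, so
the logarithm in Theorem~\ref{thm:main} is a constant.

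\begin{Cor}
There is an efficient algorithm for online collaborative filtering with regret
$O\big(G\sqrt{\tau\sqrt n\,(T+2C)}\big)$ under arbitrary delays.
\end{Cor}

For $\sqrt n\le\tau\le m\sqrt n$ and $T\ge\tau\sqrt n$, the same authors prove
a lower bound of $\Omega(G\sqrt{\tau\sqrt n\,T})$ with immediate feedback. So
delay costs only a constant factor as long as $C=O(T)$.

\subsection{Online gambling}

A query is a game between two of $n$ teams. The learner gives a probability
that the first team wins and pays the absolute loss. The comparison class
consists of the $0/1$ matrices of the $n!$ rankings. \citet{HKS} show that it
is $(O(\log n),O(n\log n))$-decomposable. Clipping a prediction to $[0,1]$ can
only reduce its loss, so Theorem~\ref{thm:main} gives:

\begin{Cor}
If at most $b$ games are pending at a time and no team is in two of them, an
efficient algorithm has regret $O\big(\sqrt{nT\log^2(n)\log(2b)}\big)$.
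\end{Cor}

With immediate feedback the minimax regret is $\Theta(\sqrt{nT\log n})$
\citep{KNS}. Simultaneous games make it larger:

\begin{Thm}\label{thm:gambling-LB}
Let $n$ be sufficiently large, $3\le b\le n/2$ and $T\ge n\log(n)\log b$. In the
setting of the corollary, every algorithm has expected regret
$\Omega\big(\sqrt{nT\log(n)\log b}\big)$ on some sequence.
\end{Thm}

\subsection{Block matrices}

With immediate feedback, exponential weights achieve regret
$O(G\sqrt{T\log|\mW|})$. For cuts and rankings, decomposability is then needed
only to make the algorithm efficient. Under simultaneous play this counting
bound fails badly.

Let $k\le\sqrt n$ divide $n$. Consider all matrices
$W(i,j)=M(\phi(i),\phi'(j))$, where $\bM\in\{-1,1\}^{k\times k}$ and
$\phi,\phi':[n]\to[k]$. This class has $\log|\mW|=O(n\log(2k))$.

\begin{Thm}\label{thm:block}
This class is $(\sqrt k,2n\sqrt k)$-decomposable. For $T\ge nk$, every
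algorithm has expected regret at least $\frac G2\sqrt{nkT}$ on some
collision-free sequence of width $n/k$.
\end{Thm}

Thus $\sqrt{\beta\tau T}$ is the minimax rate of this class up to a logarithmic
factor. At $k=\sqrt n$ it is of order $n^{3/4}\sqrt T$.

\section{The Algorithm for Delayed Matrix Prediction}

We first treat pending queries over an arbitrary convex set. We then specialize
to positive semidefinite matrices, and reduce Delayed Matrix Prediction to
that case.

\subsection{Following the leader with pending queries}

Let $\K$ be a compact convex subset of a Euclidean space. Query $t$ is now a
linear function $w_t:\K\to[-1,1]$, and a comparator $\bX\in\K$ predicts
$w_t(\bX)$. Some pairs of simultaneously pending queries are declared to
collide. For a set $S$ of such queries and $s\in S$, let $c_s(S)$ be one plus
the number of members of $S$ that collide with $s$.

\begin{Def}[Stiffness]
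A differentiable function $R:\K\to[0,\infty)$ is \emph{$\sigma$-stiff} if, for
every set $S$ of queries that can be pending simultaneously, the function
\[
R(\bX)-\frac1{2\sigma}\sum_{s\in S}\frac{w_s(\bX)^2}{c_s(S)}
\]
is convex on $\K$.
\end{Def}

For $|S|=1$ this is the strong convexity with respect to the losses used by
\citet{MHT}.

Algorithm~\ref{alg} keeps a weight $a_s$ for each pending query. Settled queries
enter its objective through their linearized losses $g_sd_s$, where
$d_s=w_s(\bX)-\hat y_s$. For a pending query the slope is unknown, and the
algorithm uses
\begin{equation}\label{eq:impute}
-\frac{d_s^2}{2\sigma a_s}\ =\ \min_{g\in\mathbb R}\Big\{g\,d_s+\frac{\sigma a_s}2\,g^2\Big\}.
\end{equation}
In effect it assumes the slope most favorable to the comparator, at a quadratic
price. This term pushes $\bX$ away from predictions that have been made but not
yet scored.

\begin{algorithm}[ht]
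\caption{Follow the Regularized Leader with Repulsion}\label{alg}
\begin{algorithmic}[1]
\STATE Input: a $\sigma$-stiff function $R$ and step sizes $\eta_1\ge\eta_2\ge\dots>0$.
\STATE \textbf{When query $t$ is issued:}
\STATE \quad Let $k_t$ be the number of pending queries that collide with $t$.
\STATE \quad Set $a_t=\eta_t(1+k_t)$, and add $\eta_t$ to $a_s$ for each such query $s$.
\STATE \quad Let $\bX_t$ minimize over $\K$ the function
\[
F(\bX)=\frac{R(\bX)}{\eta_t}+\sum_{s\text{ settled}}g_s\big(w_s(\bX)-\hat y_s\big)
-\sum_{\substack{s\text{ pending}\\ s<t}}\frac{(w_s(\bX)-\hat y_s)^2}{2\sigma a_s}.
\]
\STATE \quad Predict $\hat y_t=w_t(\bX_t)$.
\STATE \textbf{When query $s$ is settled:} store a subderivative $g_s\in[-G,G]$ of $\ell_s$ at $\hat y_s$.
\end{algorithmic}
\end{algorithm}

\begin{Thm}\label{thm:ftrl}
Every objective minimized by Algorithm~\ref{alg} is convex, and for all
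$\bX^\star\in\K$,
\[
\sum_{t=1}^T\big(\ell_t(\hat y_t)-\ell_t(w_t(\bX^\star))\big)\ \le\
\frac{R(\bX^\star)}{\eta_T}+\frac{\sigma G^2}2\sum_{t=1}^T\eta_t(1+2k_t).
\]
\end{Thm}
\begin{proof}
We view $F$ as a function that changes during the game, and follow
$V=\min_\K F$. Initially $F=R/\eta_1$, so $V\ge0$. There are three kinds of
change.

First, when query $t$ is issued, the step size may fall and some weights $a_s$
may grow. Since $R\ge0$, neither change decreases $F$ at any point.

Second, once $\hat y_t$ is chosen, $F$ is replaced by
\[
F'(\bX)=F(\bX)-\frac{(w_t(\bX)-\hat y_t)^2}{2\sigma a_t}.
\]
Let $S$ be the pending set, including $t$. Each $s\in S$ has received weight at
least $\eta_t$ for itself and for each of its collisions, so
$a_s\ge\eta_tc_s(S)$. Up to an affine function, $F'$ equals
\[
\frac1{\eta_t}\Big(R-\frac1{2\sigma}\sum_{s\in S}\frac{w_s^2}{c_s(S)}\Big)
+\frac1{2\sigma}\sum_{s\in S}\Big(\frac1{\eta_tc_s(S)}-\frac1{a_s}\Big)w_s^2 .
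\]
Hence $F'$ is convex, and so is $F$. The two functions have the same value and
the same gradient at $\bX_t$. So $\bX_t$ satisfies the first-order optimality
condition for $F'$, and $V$ does not change.

Third, when $s$ is settled, $-d_s^2/(2\sigma a_s)$ is replaced by $g_sd_s$. By
(\ref{eq:impute}), this lowers $F$ by at most $\sigma a_sG^2/2$ at every point.

At the end all queries are settled, and therefore
\[
\frac{R(\bX^\star)}{\eta_T}-\sum_tg_t\big(\hat y_t-w_t(\bX^\star)\big)
\ \ge\ V\ \ge\ -\frac{\sigma G^2}2\sum_ta_t ,
\]
where the weights have their final values. The arrival of query $t$ added
$\eta_t(1+2k_t)$ to the total weight. Convexity of the losses completes the proof.
\end{proof}

Note that $\sum_t(1+2k_t)=T+2C$. Suppose $R(\bX^\star)\le R^\star$. The best
constant step size gives
\begin{equation}\label{eq:tuned}
\Reg\ \le\ G\sqrt{2\sigma R^\star(T+2C)}.
\end{equation}
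If $T+2C$ is unknown, put $A_t=\sum_{s\le t}(1+2k_s)$, which is known when query
$t$ arrives, and take $\eta_t=\sqrt{R^\star/(\sigma G^2A_t)}$. Since
$\sum_t(1+2k_t)/\sqrt{A_t}\le2\sqrt{A_T}$, the bound (\ref{eq:tuned}) then holds
with an extra factor of $\sqrt2$.

\subsection{The Gram prediction problem}

Fix $\beta,\rho\ge1$ and a set $\mathcal E$ of pairs of distinct indices in
$[p]$. Let $\K(\beta,\rho)$ be the compact convex set of symmetric $p\times p$
matrices $\bX$ such that
\begin{align*}
&\bX\succeq\bzero,\\
\forall i\in[p]:\quad&X(i,i)\le\beta\ \text{ and }\ \textstyle\sum_jX(i,j)^2\le\rho\beta^2,\\
\forall\{i,j\}\in\mathcal E:\quad&X(i,j)\in[-1,1].
\end{align*}
In the \emph{Gram prediction problem}, a query is a pair
$\{i_t,j_t\}\in\mathcal E$, and $w_t(\bX)=X(i_t,j_t)$. Pending queries collide
when they share an index, and the width is at most $b$.

Fix $\eps\in(0,1]$ and set
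\[
h=\min\{2b,\rho\},\qquad \alpha=\eps\beta,\qquad \beta_1=(1+\eps)\beta,\qquad B=h\beta_1/\eps .
\]
Let $\psi(z)=z\log z-(B+z)\log(B+z)$ be the negative Bose--Einstein entropy.
Our regularizer is
\[
R(\bX)=\Tr\big[\psi(\bX+\alpha\bI)-\psi(\alpha)\bI-\psi'(\alpha)\bX\big].
\]
The shift by a multiple of $\bI$ follows \citet{Christiano} and \citet{MHT}.
The derivative $\psi'(z)=\log\frac z{B+z}$ is increasing and negative. So for
$\bX\succeq\bzero$,
\begin{equation}\label{eq:range}
0\ \le\ R(\bX)\ \le\ \Tr(\bX)\log(1+B/\alpha)\ \le\ \Tr(\bX)\log(3h/\eps^2).
\end{equation}
We need the following bound on the curvature of $\psi$, proved in
Appendix~\ref{sec:bose}.

\begin{Lem}\label{lem:bose}
Let $\bZ\succ\bzero$, let $\bD,\bL$ be symmetric, and let $H$ be the second
derivative of $\theta\mapsto\Tr\,\psi(\bZ+\theta\bD)$ at $0$. Then $H\ge0$ and
\[
\Tr(\bL\bD)^2\ \le\ H\cdot\Big(\Tr(\bZ\bL^2)+\frac1B\Tr(\bZ\bL\bZ\bL)\Big).
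\]
\end{Lem}

In the first trace, two queries interact only if they share an index. In the
second they all interact, but that trace is divided by $B$, and $B$ enters
(\ref{eq:range}) only through its logarithm.

\begin{Lem}\label{lem:stiff}
In the Gram prediction problem, $R$ is $\sigma$-stiff with
$\sigma=(1+\eps)^2\beta/2$.
\end{Lem}
\begin{proof}
Fix a pending set $S$, a point $\bX\in\K(\beta,\rho)$ and a symmetric direction
$\bD$. Write $c_s=c_s(S)$ and $\bZ=\bX+\alpha\bI$, and define
\[
u_s=\frac{D(i_s,j_s)}{c_s},\qquad U=\sum_{s\in S}c_su_s^2,\qquad
\bL=\sum_{s\in S}u_s\big(\be_{i_s}\be_{j_s}^\top+\be_{j_s}\be_{i_s}^\top\big).
\]
Then $\Tr(\bL\bD)=2U$. The function in the definition of stiffness has second
derivative $H-U/\sigma$ along $\bD$, so we must show $U\le\sigma H$.

Let $\bQ$ be any matrix with entries in $[-\theta,\theta]$. Let $n_k$ be the
number of queries in $S$ that contain index $k$. If $s$ contains $k$, then
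$n_k\le c_s$. Summing over the columns of $\bL$ and using Cauchy--Schwarz,
\begin{equation}\label{eq:local}
\Tr(\bQ\bL^2)\ \le\ \theta\sum_k\Big(\sum_{s\ni k}|u_s|\Big)^2
\ \le\ \theta\sum_kn_k\sum_{s\ni k}u_s^2\ \le\ 2\theta U .
\end{equation}
The entries of $\bZ$ are at most $\beta_1$ in magnitude, because $\bZ$ is
positive semidefinite with diagonal at most $\beta_1$. Hence
$\Tr(\bZ\bL^2)\le2\beta_1U$.

We bound $\Tr(\bZ\bL\bZ\bL)$ in two ways. The rows of $\bZ$ have length at most
$\sqrt\rho\,\beta+\alpha\le\sqrt\rho\,\beta_1$, so (\ref{eq:local}) applied to
$\bZ^2$ gives
\[
\Tr(\bZ\bL\bZ\bL)\ \le\ \|\bZ\bL\|_F^2\ =\ \Tr(\bZ^2\bL^2)\ \le\ 2\rho\beta_1^2U .
\]
For the second bound we use the Caro--Wei inequality $\sum_{s\in S}1/c_s\le b$.
To see it, order $S$ at random and keep each query that precedes all those
colliding with it. The kept queries do not collide, and $s$ is kept with
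probability $1/c_s$. Consequently
\[
\Tr(\bZ\bL\bZ\bL)\ \le\ \beta_1^2\Big(2\sum_s|u_s|\Big)^2
\ \le\ 4\beta_1^2U\sum_s\frac1{c_s}\ \le\ 4b\beta_1^2U .
\]
Together these give $\Tr(\bZ\bL\bZ\bL)/B\le2h\beta_1^2U/B=2\eps\beta_1U$.
Lemma~\ref{lem:bose} now yields $4U^2\le2(1+\eps)\beta_1UH$, that is,
$U\le\sigma H$.
\end{proof}

Substituting Lemma~\ref{lem:stiff} and (\ref{eq:range}) into (\ref{eq:tuned})
proves the following.

\begin{Thm}\label{thm:gram}
In the Gram prediction problem, Algorithm~\ref{alg} has regret at most
\[
(1+\eps)\,G\sqrt{\beta\tau\,(T+2C)\log\big(3\min\{2b,\rho\}/\eps^2\big)}
\]
against every $\bX^\star\in\K(\beta,\rho)$ with $\Tr(\bX^\star)\le\tau$. If
$T+2C$ is not known, the bound is multiplied by $\sqrt2$.
\end{Thm}

\subsection{Proofs of Theorems~\ref{thm:main} and~\ref{thm:cut}}

For max-cut, take $p=n$ and let $\mathcal E$ contain all pairs. Each matrix
$\bx\bx^\top$ with $\bx\in\{-1,1\}^n$ lies in $\K(1,n)$ and has trace $n$. We
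run the Gram algorithm on the negated outcomes and negate its predictions.
Theorem~\ref{thm:gram} with $G=\frac12$ gives Theorem~\ref{thm:cut}.

For the general problem, take $p=m+n$, and represent the entry $(i,j)$ by the
pair $\{i,m+j\}$. Let $\mathcal E$ be the set of these pairs. Collisions and
width are preserved. The next lemma, proved in Section~\ref{sec:decomp},
supplies the comparator.

\begin{Lem}\label{lem:flat}
Let $\bW\in[-1,1]^{m\times n}$ be $(\beta,\tau)$-decomposable, and let
$\kappa=\max\{1,n/(4\beta^2)\}$. Then $\bW$ is the upper right block of some
$\bX\in\K(12\beta,\kappa^2)$ with $\Tr(\bX)\le7\tau$.
\end{Lem}

Theorem~\ref{thm:main} follows from Theorem~\ref{thm:gram} with $\eps=1$,
because $\log(3\min\{2b,\kappa^2\})=O(\log(2+\min\{b,n/\beta^2\}))$. Running
time is treated in Section~\ref{sec:impl}.

\section{Decomposability Proofs}\label{sec:decomp}

\subsection{Proof of Lemma~\ref{lem:flat} (decompositions with short rows)}

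A given decomposition may have rows as long as $\beta\sqrt{m+n}$, although the
rows of $\bW$ have length at most $\sqrt n$. We shorten them by truncating two
spectra.

Say that $\bM$ \emph{dominates} a symmetric matrix $\bY$ if
$-\bM\preceq\bY\preceq\bM$. Domination is preserved under sums. Write $|\bY|$
for the matrix obtained by replacing each eigenvalue by its absolute value.

Let $\bY=\sym(\bW)=\bP-\bN$ and $\gamma=2\beta$. The matrix $\bM=\bP+\bN$
dominates $\bY$, and has diagonal at most $\gamma$ and trace at most $\tau$.
Also $\Tr|\bY|\le\Tr(\bP)+\Tr(\bN)\le\tau$. The diagonal of $\bY^2$ is at most
$n\le\kappa\gamma^2$. Put $\lambda=\kappa\gamma$ and $\mu=\kappa^2\gamma$, so
that $\gamma\le\lambda\le\mu$ and $\lambda^2/\mu=\gamma$.

\paragraph{Large eigenvalues of $\bY$.}
Write $\bY=\bY_0+\bY_1$, where $\bY_1$ keeps the eigenvalues of magnitude
greater than $\lambda$. Since $|\bY_1|\preceq\bY^2/\lambda$, the matrix $|\bY_1|$
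has diagonal at most $\gamma$. Its trace is at most $\tau$. Since
$|\bY_1|^2\preceq\bY^2$, its rows have length at most $\sqrt n\le\kappa\gamma$.

The remainder $\bY_0$ has spectral norm at most $\lambda$. It is dominated by
$\bM_0=\bM+|\bY_1|$, which has diagonal at most $2\gamma$ and trace at most
$2\tau$.

\paragraph{Large eigenvalues of $\bM_0$.}
Let $\bPi$ project onto the eigenvectors of $\bM_0$ with eigenvalue greater
than $\mu$. Put $\bar\bPi=\bI-\bPi$ and $\bH=\bar\bPi\bY_0\bPi$. Then
\[
\bY_0=\bar\bPi\bY_0\bar\bPi+\bPi\bY_0\bPi+(\bH+\bH^\top).
\]
The first term is dominated by $\bar\bPi\bM_0\bar\bPi$ and the second by
$\mu\bPi$. The third is dominated by $\mu\bPi+\bH\bH^\top/\mu$, as one sees by
expanding $(\mu\bPi\pm\bH)(\mu\bPi\pm\bH)^\top\succeq\bzero$. So $\bY_0$ is
dominated by
\[
\bM_1=\bar\bPi\bM_0\bar\bPi+2\mu\bPi+\bH\bH^\top/\mu .
\]
We have $\bar\bPi\bM_0\bar\bPi+\mu\bPi\preceq\bM_0$. The matrix
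$\bH\bH^\top/\mu$ has spectral norm at most $\lambda^2/\mu=\gamma$ and rank at
most $\Tr(\bPi)$. It follows that $\bM_1$ has diagonal at most $5\gamma$ and
trace at most $3\Tr(\bM_0)\le6\tau$.

The matrix $\bM_1$ is block diagonal with respect to $\bPi$ and $\bar\bPi$, so
its spectral norm is at most $\max\{2\mu,\mu+\gamma\}=2\mu$. Hence
$\bM_1^2\preceq2\mu\bM_1$, and its rows have length at most
$\sqrt{10}\,\kappa\gamma$.

\paragraph{The Gram matrix.}
Now $\bM'=\bM_1+|\bY_1|$ dominates $\bY$. Let $\bJ=\mathrm{diag}(\bI_m,-\bI_n)$,
so that $\bJ\bY\bJ=-\bY$, and set
\[
\bX=\tfrac12(\bM'+\bY)+\tfrac12\bJ(\bM'-\bY)\bJ\ \succeq\ \bzero .
\]
This matrix has the diagonal blocks of $\bM'$ and the off-diagonal blocks of
$\bY$. So its upper right block is $\bW$, its diagonal is at most
$6\gamma=12\beta$, and its trace is at most $7\tau$. Its rows have length at
most $(\sqrt{10}+2)\kappa\gamma\le6\kappa\gamma$, as required. \qed

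\subsection{Decompositions from factorizations}\label{sec:factor}

The lower bounds use one direction of the relation between decomposability and
the max-norm in \citet{HKS}. Suppose that an $n\times n$ matrix satisfies
$W(i,j)=\langle\bu_i,\bv_j\rangle$, with $\|\bu_i\|^2,\|\bv_j\|^2\le2\beta$. Let
$\bP$ be half the Gram matrix of the vectors $\bu_i$ and $\bv_j$, and let $\bN$
be half the Gram matrix of the vectors $\bu_i$ and $-\bv_j$. Then
$\sym(\bW)=\bP-\bN$ is a $(\beta,4\beta n)$-decomposition. A block diagonal
matrix has such a factorization if each block does, since the blocks can use
orthogonal subspaces. We need two examples.

\begin{itemize}
\item If $W(i,j)=M(\phi(i),\phi'(j))$ with $\bM\in\{-1,1\}^{k\times k}$, take
  $\bu_i=k^{-1/4}M(\phi(i),\cdot)$ and $\bv_j=k^{1/4}\be_{\phi'(j)}$. The squared
  lengths equal $\sqrt k$. This proves the first claim of Theorem~\ref{thm:block}.
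\item Let $\chi_\xi(a)=(-1)^{\langle\xi,a\rangle}$ be the characters of
  $\mathbb F_2^k$, and let $f=\sum_\xi\hat f(\xi)\chi_\xi$. The matrix
  $W(u,v)=f(u+v)=\sum_\xi\hat f(\xi)\chi_\xi(u)\chi_\xi(v)$ has a factorization
  with squared lengths $\|\hat f\|_1=\sum_\xi|\hat f(\xi)|$.
\end{itemize}

\section{Lower bounds}

All our adversaries play in \emph{rounds}. In a round, the adversary issues a
set of queries with no collisions, draws one fresh uniform sign $y$, and settles
every query of the round with the loss $\ell(\hat y)=G(1-y\hat y)$. With
$G=\frac12$ this is the max-cut loss. It is also the gambling loss, once
predictions and rankings are rescaled to $[-1,1]$.

The predictions in a round are independent of its sign. So every algorithm has
expected regret
\begin{equation}\label{eq:value}
G\cdot\E\Big[\max_{\bW\in\mW}\sum_ty_tW(i_t,j_t)\Big],
\end{equation}
and some fixed sequence forces at least this much. Adding single-query rounds
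does not decrease (\ref{eq:value}), so it suffices to use at most $T$ queries.
We use Khintchine's inequality: a sum of $r$ independent uniform signs has
expected magnitude at least $\sqrt{r/2}$.

The rounds in the first two proofs are the matchings $v\mapsto v+a$ that decode
the Hadamard code. That this code has essentially optimal length among two-query
locally decodable codes was shown by \citet{KdW}, using von Neumann entropy.
Our bounds for max-cut can be seen as an online counterpart of that result.

\subsection{Online max-cut}

\begin{proof}[Proof of Theorem~\ref{thm:cut-LB}]
Let $q=2^k$ be the largest power of two not exceeding $b/\log b$. Form
$K=\lfloor n/(2q)\rfloor$ disjoint groups of vertices, each identified with
$\mathbb F_2^k\times\{0,1\}$, and let $r=\lfloor T/(qK)\rfloor$. Then
\[
\log q\sim\log b,\qquad 2qK\sim n,\qquad qKr\sim T,\qquad r/\log q\to\infty .
\]
The groups are played one after another, for $r$ rounds each. In round $l$ of a
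group, the adversary draws $a_l\in\mathbb F_2^k$ uniformly and issues the $q$
pairs $\{(v,0),(v+a_l,1)\}$. Let $y_l$ be the sign of the round.

The labelings $x(v,0)=\chi_\xi(v)$, $x(v,1)=\mp\chi_\xi(v)$ define cuts that
predict $\pm\chi_\xi(a_l)$ on all of round $l$. They can be chosen separately in
each group. So (\ref{eq:value}) is at least
\[
\frac{qK}2\,\E\Big[\max_\xi|S_\xi|\Big],\qquad\text{where }S_\xi=\sum_{l=1}^ry_l\chi_\xi(a_l).
\]
For $\xi\ne\xi'$, the pair $(y_l\chi_\xi(a_l),y_l\chi_{\xi'}(a_l))$ is uniform on
$\{-1,1\}^2$. Hence the $S_\xi$ are pairwise independent, and each is a sum of
$r$ independent uniform signs.

Fix $\delta\in(0,1)$, and let $z=\sqrt{2(1-\delta)r\log q}$ and
$\pi=\Pr[S_\xi\ge z]$. We have $z/\sqrt r\to\infty$ and $z/r\to0$. In this range
the moderate deviation principle \citep[Theorem~3.7.1]{DZ} gives
$\log\pi\sim-z^2/(2r)$, so $q\pi\to\infty$. By pairwise independence and
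Chebyshev's inequality, the probability that no $S_\xi$ reaches $z$ is at most
$1/(q\pi)\to0$. As $\delta$ is arbitrary, the expected regret is at least
\[
(1-o(1))\,\frac{qK}2\sqrt{2r\log q}\ =\ \Big(\frac12-o(1)\Big)\sqrt{nT\log b}.\qedhere
\]
\end{proof}

\subsection{General decomposable classes}

\begin{proof}[Proof of Theorem~\ref{thm:general-LB}]
Take $G=1$. We must show that (\ref{eq:value}) is
$\Omega(\beta\sqrt{nT\log(2+b/\beta^2)})$.

Suppose first that $b<32\beta^2$, so that the logarithm is a constant. Let
$k=\lfloor\beta^2\rfloor$. By Section~\ref{sec:factor}, $\mW$ contains every
matrix that has $\lfloor n/k\rfloor$ diagonal blocks in $\{-1,1\}^{k\times k}$
and zeros elsewhere. These blocks have $N\ge n\beta^2/4$ entries. Playing each
entry alone for $\lfloor T/N\rfloor$ rounds gives regret at least
$\frac12\sqrt{NT}$, which suffices.

Now suppose $b\ge32\beta^2$. Let $q=2^k$ be the largest power of two not
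exceeding $b$, so $q\ge16\beta^2$. Use $\lfloor n/q\rfloor$ diagonal blocks, with
rows and columns indexed by $\mathbb F_2^k$. In each block and for each
$a\in\mathbb F_2^k$, play the matching $\{(v,v+a)\}_v$ for
$r=\lfloor T/(nq)\rfloor$ rounds, and let $y(a)$ be the sum of their signs. Define
\[
\Gamma(y)=\max\big\{\langle y,f\rangle:\ \|f\|_\infty\le1,\ \|\hat f\|_1\le2\beta\big\},
\]
where inner products and Euclidean norms are unnormalized. By
Section~\ref{sec:factor}, each block contributes at least $q\,\E[\Gamma(y)]$ to
(\ref{eq:value}).

The function $\Gamma$ is continuous, nonnegative and positively homogeneous. Let
$g$ be a standard Gaussian vector in $\mathbb R^q$. By the central limit theorem,
$\E[\Gamma(y)]\ge\frac12\sqrt r\,\E[\Gamma(g)]$ once $T$ is large enough. Since
$q\lfloor n/q\rfloor\ge n/2$ and $qr\ge T/(2n)$, it remains to prove
\begin{equation}\label{eq:gauss}
\E[\Gamma(g)]=\Omega\Big(\beta\sqrt{q\log(2+b/\beta^2)}\Big).
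\end{equation}

A single character scaled by $\beta$ would violate $\|f\|_\infty\le1$, so we
average many characters and then clip. Let $Q$ be the least power of two with
$Q\ge2\beta\sqrt q$. Then $Q<4\beta\sqrt q\le q$. The variables
$z_\xi=\langle g,\chi_\xi\rangle/\sqrt q$ are independent standard Gaussians.
Split the characters into $Q$ equal classes, let $\xi_j$ maximize $|z_\xi|$ in
class $j$, and set
\[
f=\frac\beta Q\sum_{j=1}^Q\sgn(z_{\xi_j})\,\chi_{\xi_j}.
\]
Then $\|\hat f\|_1=\beta$ and $\E\langle g,f\rangle=\beta\sqrt q\,\nu$, where
$\nu$ is the expected largest magnitude among $q/Q$ independent standard Gaussians.

Let $f-e$ be the result of clipping $f$ to $[-1,1]$, so that
$|e(a)|\le f(a)^2/4$. Condition on the magnitudes $|z_\xi|$. They determine the
$\xi_j$ and the nonnegative number $\langle g,f\rangle$, while the signs remain
independent and uniform. Thus, conditionally, $\E[f(a)^4]\le3\beta^4/Q^2$ and
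\[
\E\|e\|_2^2\ \le\ \frac{3q\beta^4}{16Q^2}\ \le\ \frac{3\beta^2}{64}.
\]
By Markov's inequality, $\|e\|_2\le\beta/2$ with conditional probability at least
$13/16$. On this event $\|\hat e\|_1\le\sqrt q\,\|\hat e\|_2=\|e\|_2\le\beta/2$.
So $f-e$ is feasible, and $\Gamma(g)\ge\langle g,f\rangle-\frac\beta2\|g\|_2$.
Off the event we use $\Gamma(g)\ge0$. Since $\nu\ge\sqrt{2/\pi}$, we obtain
\[
\E[\Gamma(g)]\ \ge\ \beta\sqrt q\,\Big(\frac{13}{16}\,\nu-\frac12\Big)\ \ge\ \frac{\beta\sqrt q\,\nu}6 .
\]
Finally, $\nu=\Omega(\sqrt{\log(2q/Q)})$ and $2q/Q\ge\sqrt{b/(8\beta^2)}\ge2$.
This proves (\ref{eq:gauss}).
\end{proof}

\subsection{Online gambling}

\begin{proof}[Proof of Theorem~\ref{thm:gambling-LB}]
Let $k=\lfloor\log_3\min\{b,\sqrt n\}\rfloor$ and $q=3^k$. We use
$n'=2\cdot3^d$ teams, with $d$ as large as possible subject to $n'\le n$. Put
\[
J=k(d-k+1)=\Theta(\log(n)\log b),\qquad r=\lfloor2T/(n'J)\rfloor .
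\]
The assumption on $T$ gives $r\ge1$, and hence $r\ge T/(n'J)$.

There are phases $j=0,\dots,d-k$. Before phase $j$, the teams are divided into
$3^j$ ordered tiers of size $2\cdot3^{d-j}$. Split each tier into groups of $2q$
teams, each identified with $\mathbb Z_3^k\times\{0,1\}$. For each group and each
$l\in[k]$, play $r$ rounds consisting of the $q$ games $((v,0),(v+\be_l,1))$.
The sign $+1$ means that the first team wins. Let $S_l$ be the sum of these $r$
signs, and let $\xi_l\in\{-1,1\}$ be the sign of $S_l$, with ties broken
arbitrarily.

At the end of the phase, each tier is divided into subtiers $0,1,2$, from best
to worst. Team $(v,\cdot)$ goes to subtier $\langle\xi,v\rangle\bmod3$, where
$\xi$ is the vector of its group. The subtiers have equal size because $\xi\ne0$.

Take any ranking consistent with the final tiers. In a game of direction $l$, if
the first team went to subtier $x$, the second went to subtier $x+\xi_l\bmod3$.
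The three values of $x$ are equally frequent. So the first team is ranked higher
in two thirds of these games when $\xi_l=1$, and in one third when $\xi_l=-1$.
The $\pm1$ predictions of the ranking in each such round therefore sum to
$\xi_lq/3$, and the $r$ rounds contribute $q|S_l|/3$ to the sum in
(\ref{eq:value}).

There are $n'J/(2q)$ choices of phase, group and direction, and at most $T$ games
in all. The expected regret is at least
\[
\frac12\cdot\frac{n'J}{2q}\cdot\frac q3\sqrt{\frac r2}\ \ge\ \frac1{12}\sqrt{\frac{n'JT}2}
\ =\ \Omega\Big(\sqrt{nT\log(n)\log b}\Big).\qedhere
\]
\end{proof}

\subsection{Block matrices}

\begin{proof}[Proof of Theorem~\ref{thm:block}]
Decomposability was shown in Section~\ref{sec:factor}. Fix balanced maps $\phi$
and $\phi'$. In each of the $k^2$ blocks choose a matching of $n/k$ entries, and
play it for $r=\lfloor T/(nk)\rfloor$ rounds. Let the corresponding entry of
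$\bM$ be the majority sign of these rounds. Then (\ref{eq:value}) is at least
$Gnk\sqrt{r/2}\ge\frac G2\sqrt{nkT}$.
\end{proof}

\section{Implementation Details}\label{sec:impl}

Each query requires one minimization of a convex function over $\K(\beta,\rho)$.
This set has an efficient separation oracle, and it contains the Frobenius ball
of radius $\frac12$ around $\frac\beta2\bI$. The value and gradient of $R$ come
from one eigendecomposition, and the gradient has spectral norm at most
$\log(1+B/\alpha)$. So the ellipsoid method finds a feasible $\tilde\bX$ with
$F(\tilde\bX)\le V+\delta$ in time polynomial in $p$, $T$, $\log(1/\delta)$ and
the bit length of the parameters.

Such a point suffices. Let $\bX_t$ be an exact minimizer and $y^*=w_t(\bX_t)$.
The proof of Theorem~\ref{thm:ftrl} shows that for all feasible $\bX$,
\[
F(\bX)-\frac{(w_t(\bX)-y^*)^2}{2\sigma a_t}\ \ge\ V .
\]
Hence the prediction $\hat y_t=w_t(\tilde\bX)$ satisfies
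$|\hat y_t-y^*|\le\sqrt{2\sigma a_t\delta}$. All these values lie in $[-1,1]$, so
replacing $y^*$ by $\hat y_t$ changes the numerator above by at most
$4|\hat y_t-y^*|$. Thus $V$ drops by at most $4\sqrt{\delta/(2\sigma a_t)}$ when
query $t$ becomes pending. An inverse polynomial $\delta$ makes the total
addition to the regret smaller than any prescribed inverse polynomial.

\section{Conclusions}

For decomposable classes, a delayed outcome is expensive only when it collides
with later queries. All other delays together cost at most the square root of a
logarithm. That cost is necessary for cuts and for rankings, and it vanishes for
matrices of bounded trace norm. The von Neumann and log-determinant regularizers
are the two ends of one family, and the width tells us which member to use.

Two gaps remain. For gambling, our bounds differ by a factor of $\sqrt{\log n}$.
For general classes with $b$ below $\beta^3$ and $n$ much larger than $b$, the
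logarithms in Theorems~\ref{thm:main} and~\ref{thm:general-LB} can differ in
order. We conjecture that the lower bound is the truth in the second case.
Theorem~\ref{thm:ftrl} makes no reference to matrices, and we expect that stiff
regularizers exist for other structured prediction problems.

\appendix

\section{Curvature of the Bose--Einstein Entropy}\label{sec:bose}

\begin{proof}[Proof of Lemma~\ref{lem:bose}]
The statement is invariant under an orthogonal change of basis, so assume
$\bZ=\mathrm{diag}(z_1,\dots,z_p)$. The first derivative of
$\Tr\,\psi(\bZ+\theta\bD)$ is $\Tr(\psi'(\bZ+\theta\bD)\bD)$. The derivative of
a matrix function at a diagonal matrix is entrywise multiplication by its divided
differences \citep[Theorem~V.3.3]{Bhatia}. Therefore
\[
H=\sum_{k,l}\frac{D(k,l)^2}{\Lambda(z_k,z_l)},\qquad\text{where }
\Lambda(z,z')=\frac{z-z'}{\psi'(z)-\psi'(z')}>0
\]
and $\Lambda(z,z)=1/\psi''(z)$.

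Put $x=z(B+z')$ and $x'=z'(B+z)$. Then $x-x'=B(z-z')$ and
$\log x-\log x'=\psi'(z)-\psi'(z')$. The logarithmic mean is at most the
arithmetic mean, so
\[
\Lambda(z,z')=\frac1B\cdot\frac{x-x'}{\log x-\log x'}\ \le\ \frac{x+x'}{2B}
=\frac{z+z'}2+\frac{zz'}B .
\]
By continuity the bound also holds for $z=z'$. By Cauchy--Schwarz,
\[
\Tr(\bL\bD)^2\ \le\ H\sum_{k,l}L(k,l)^2\,\Lambda(z_k,z_l)
\ \le\ H\Big(\Tr(\bZ\bL^2)+\frac1B\Tr(\bZ\bL\bZ\bL)\Big).\qedhere
\]
\end{proof}

\end{document}
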